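\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\cS}{\mathcal S}
\newcommand{\True}{\mathrm{True}}
\newcommand{\False}{\mathrm{False}}

\title{Every Bit Counts: The Optimal Number of Rounds for Learning\\
Coalition Structures with Multiple-bit Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Multiple-bit Coalition Structure Learning, a platform recovers a hidden partition of $n$ agents into coalitions. In each round it proposes a game and a strategy profile, and sees which agents want to deviate. Xu, Feng and Fang showed that $\log_2 n+2$ normal-form games suffice and that $\log_2 n-O(\log\log n)$ are necessary. We prove that the optimal number of rounds is exactly $\lceil\log_2\frac{n}{e\ln n}\rceil$ for all $n$ outside a set of density zero, and is this number or one more for all large $n$. The same holds for congestion games. For second-price auctions, we lower the known bound of $O(c\log n)$ rounds, where $c$ is the largest coalition size, to $\lceil\log_2 n\rceil+1$. We show that this is optimal up to four rounds, so auctions are strictly weaker than normal-form games. For graphical games of degree $d$ with $2d\log_2 d\le n$, the optimum is $n/d+\frac12\log_2 d\pm O(\log\log d)$.
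\end{abstract}

\section{Introduction}

The operator of a marketplace usually cannot see which participants act together. Several bidders may belong to one ring, and several trading programs may serve one owner. The operator does control the incentives, however, and agents who pool their rewards react to incentives differently from agents who act alone. Coalition Structure Learning (CSL), introduced by Xu, Ling and Fang~\cite{XLF}, asks how many designed games it takes to identify all coalitions from these reactions.

Xu, Feng and Fang~\cite{XFF} studied the version in which each game reveals one bit per agent, namely whether that agent would leave a specified strategy. Their main theorem learns the coalitions of $n$ agents with $\log_2 n+2$ normal-form games. Counting partitions gives a lower bound that is smaller by about $\log_2\log_2 n$. For auctions the gap is much wider, because their bound grows linearly with the size of the largest coalition.

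In this paper, we close both gaps, and the two answers turn out to differ. For normal-form games, the counting bound is the exact answer for almost every $n$. To prove this, we need an algorithm that wastes only $o(1)$ bits per agent over its whole execution, so it cannot spend even one round just on finding a representative of each coalition. For auctions, $\log_2 n+O(1)$ rounds suffice whatever the coalition sizes, but the counting bound cannot be reached.

\subsection{Our Results}

Table~\ref{tab:summary} compares our bounds with those of~\cite{XFF}, which are the best earlier bounds known to us. Throughout, we write
\[
\kappa_n=\log_2\frac{n}{e\ln n},\qquad \delta_n=\frac{\log_2\log_2 n}{\log_2 n}.
\]

\begin{table}[t]
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Type of Games & Bound & Previous~\cite{XFF} & This Paper & Section\\
\hline
Normal-form, & lower & $\log_2 n-O(\log\log n)$ & $\lceil\kappa_n\rceil$ (same argument) & \ref{sec:counting}\\
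congestion & upper & $\log_2 n+2$ & $\lceil\kappa_n+20\delta_n\rceil$ & \ref{sec:normal}, \ref{sec:congestion}\\
\hline
Auctions & lower & $\log_2 n-O(\log\log n)$ & $\lfloor\log_2 n\rfloor-2$ & \ref{sec:auctions}\\
 & upper & $(1+\log_2 n)(1+c)+1$ & $\lceil\log_2 n\rceil+1$ & \\
\hline
Graphical & lower & $\lceil (n-1)/d\rceil$ & $n/d+\frac12\log_2 d-O(\log\log d)$ & \ref{sec:graphical}\\
 & upper & $2n/d+2\log_2 d+1$ & $n/d+\frac12\log_2 d+O(\log\log d)$ & \\
\hline
\end{tabular}
\caption{Numbers of rounds for large $n$. Here $c$ is the largest coalition size and $d$ is the degree limit. The new bound in the last line assumes $2d\log_2 d\le n$.}
\label{tab:summary}
\end{table}

\textbf{Normal-form games.} Our main result is an algorithm, \emph{filtered search}, that uses $\lceil\kappa_n+20\delta_n\rceil$ rounds for all large $n$ (Theorem~\ref{thm:normal}). Since $\delta_n\to0$, the optimum equals $\lceil\kappa_n\rceil$ for almost all $n$ (Corollary~\ref{cor:exact}). In every game of the algorithm, each agent has at most $n+1$ actions.

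\textbf{Congestion games.} The same result holds for congestion games, even if all costs must be nonnegative, nondecreasing and affine.

\textbf{Auctions.} We learn a structure with $m$ coalitions from $\lceil\log_2 m\rceil+1$ second-price auctions, without knowing $m$ and without using reserves. The new ingredient is a specified profile in which all bids are tied. Conversely, for each power of two $m$ with $4\le m\le n/4$, at least $\log_2 m$ auctions are necessary, even with personalized reserves.

\textbf{Graphical games.} For every degree limit $d$, we use at most $\lceil n/d\rceil+\lceil\log_2 d\rceil+1$ rounds. When $2d\log_2 d\le n$, we also determine the second-order term, which is $\frac12\log_2 d$.

\subsection{Related Work}

The work closest to ours is~\cite{XFF}, which builds on the single-bit model of~\cite{XLF}. We take from it the model, the counting bound, and the plan of having each agent identify the smallest member of its coalition. Our test gadget generalizes its products of directed prisoner's dilemmas. Our auction algorithm keeps its opening query and its bitwise search, and our graphical algorithms keep its blocks and its search for predecessors.

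Our main algorithm also uses two classical ideas. One is approximate membership testing~\cite{Bloom,CFGMW}: about $s\log_2(1/p)$ bits describe a superset of density $p$ of any set of size $s$. The other is random binning, as in Slepian--Wolf coding~\cite{SW}. The work here lies in combining them so that all agents finish at the same time, with no error, on every partition.

With unrestricted games, the problem resembles graph reconstruction in the congested clique. There, Montealegre et al.~\cite{MPRT} match the counting bound up to a constant factor and an additive $O(\log n)$ bits per node, a precision too coarse for our question. Partition learning has also been studied with batches of same-set queries~\cite{BMS,CDS}. In that setting a round may contain any number of queries, so the bounds are not comparable with ours.

\section{Notations and Preliminaries}

We use the model of~\cite{XFF}. The agents are $N=\{1,\dots,n\}$, and $\cS^*$ is an unknown partition of $N$ into coalitions. We write $[i]$ for the coalition of agent $i$ and call its other members the \emph{teammates} of $i$. The \emph{leader} of $i$ is $\ell(i)=\min[i]$.

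\paragraph{Behavior model.} A query consists of a game and a specified pure strategy profile $\Sigma=(\sigma_i)_{i\in N}$. A coalition $S$ evaluates a joint strategy by the expected total utility of its members, assuming that everyone outside $S$ follows $\Sigma$.

\paragraph{Multiple-bit observation oracle.} The answer to a query is a vector $\mathbf O\in\{\True,\False\}^n$. If $\Sigma_S$ is a joint best response of $S$, then $O_i=\False$ for all $i\in S$. Otherwise, an adversary selects a joint best response of $S$, and $O_i=\True$ for exactly those $i\in S$ whose strategy in it differs from $\sigma_i$. An algorithm is deterministic, makes one query per round, and may adapt to earlier answers. It \emph{solves Multiple-bit CSL} if it outputs $\cS^*$ for every partition and all choices of the adversary.

\subsection{The Counting Lower Bound}
\label{sec:counting}

We record the lower bound of~\cite{XFF} with its lower-order terms written out. Let $B_n$ be the number of partitions of $N$.

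\begin{theorem}[\cite{XFF}]
\label{thm:counting}
With any type of games, solving Multiple-bit CSL takes at least $\lceil\frac1n\log_2B_n\rceil$ rounds in the worst case. For large $n$, this is at least $\lceil\kappa_n\rceil$.
\end{theorem}

\begin{proof}
An algorithm with $R$ rounds has at most $2^{nR}$ possible outputs, so $2^{nR}\ge B_n$. The second statement follows from de Bruijn's estimate~\cite{dB}
\[
\frac{\ln B_n}{n}=\ln n-\ln\ln n-1+\frac{\ln\ln n}{\ln n}+O\Big(\frac1{\ln n}\Big).\qedhere
\]
\end{proof}

\section{Multiple-bit CSL with Normal-form Games}
\label{sec:normal}

This section proves the main result. We first build a game in which each agent answers its own question about its coalition. We then choose the questions.

\begin{definition}
\label{def:test}
A \textbf{term} for agent $j$ is a pair $(I,E)$ of disjoint subsets of $N\setminus\{j\}$. It is satisfied if $I\subseteq[j]$ and $E\cap[j]=\varnothing$. Given a list of terms for each agent, the \textbf{test gadget} is the following query. Agent $j$ has a default action, which is specified and pays nothing, and one action for each of its terms. Playing $(I,E)$ pays $1$ to each agent in $I$, pays $-1$ to each agent in $E$, and pays $\frac12-|I|$ to $j$. The utility of an agent is the sum of the payments it gets from all $n$ actions played.
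\end{definition}

\begin{lemma}
\label{lem:test}
In a test gadget, $O_j=\True$ if and only if some term of $j$ is satisfied.
\end{lemma}

\begin{proof}
When outsiders play their defaults, the utility of a coalition $S$ is a sum of one contribution for each $j\in S$, and that contribution depends only on the action of $j$. The default contributes $0$. A term $(I,E)$ contributes $\frac12-|I\setminus S|-|E\cap S|$, which is $\frac12$ if the term is satisfied and at most $-\frac12$ otherwise. So in every joint best response, $j$ leaves its default exactly when it has a satisfied term.
\end{proof}

We say that an agent \emph{announces} a string if its observed bits in consecutive rounds spell the string, with $\True$ read as $1$. We need three kinds of announcements. By Lemma~\ref{lem:test}, different agents can make different kinds in the same round.
\begin{itemize}
\item[(A)] \emph{Any function of the leader.} To obtain a bit $f(\ell(x))$ from a non-leader $x$, give it the terms $(\{\ell\},\{1,\dots,\ell-1\})$ for all $\ell<x$ with $f(\ell)=1$. If $x$ is in fact a leader, it announces $0$.
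\item[(B)] \emph{Whether the agent has a teammate in a given set $X$.} Use the terms $(\{x\},\varnothing)$ for the other agents $x\in X$.
\item[(C)] \emph{The first set in a given list that contains all teammates of the agent}, provided there is one. A set $F$ contains all teammates of $j$ if and only if $(\varnothing,N\setminus(F\cup\{j\}))$ is satisfied. Hence one round tells whether a given part of the list includes such a set. If the list has length $2^k$, binary search reveals the $k$ bits of the first position in $k$ rounds, most significant bit first.
\end{itemize}

Here is the idea of the algorithm. The non-leaders spend their rounds describing their leaders. Meanwhile, each leader has $t\approx\log_2 n$ bits with which to describe a \emph{filter}, a sparse set that contains its teammates. For a coalition of size $s$, the filter can have density about $2^{-t/s}$. An agent only has to tell its leader apart from the other leaders whose filters contain it. For a typical agent, the number of these is about
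\[
\sum_{S\in\cS^*}2^{-t/|S|}\le n\max_{s>0}\frac{2^{-t/s}}{s}=\frac{n}{e\,t\ln2}\approx 2^{\kappa_n},
\]
whatever the coalition sizes are.

Three difficulties remain. The leaders are unknown at the start, the non-leaders must speak before the filters are known, and some agents are not typical. We handle them with random tags, with classes of balanced weight, and with a repair step that runs during the last rounds.

\paragraph{Parameters.} Assume that $n$ is sufficiently large, and let
\[
R=\lceil\kappa_n+20\delta_n\rceil,\quad a=\lceil\log_2(2\log_2 n)\rceil,\quad q=2^a,\quad t=R-9a,\quad \tau=(t-2a)\ln2 .
\]
Let $p_s=e^{-\tau/s}$ for $1\le s<q$, and let $p_q=1$. We will use the relations
\begin{equation}
\label{eq:params}
2^te^{-\tau}=q^2,\qquad q2^t\le n,\qquad e\tau\le e\ln n\le q,\qquad \frac{n}{e\tau2^t}\le\frac{q^9}{1+4/q}.
\end{equation}
The first three follow from the definitions and $R\le\log_2 n$. For the last, note that $R-11a\ge\log_2 n-12\log_2\log_2 n-23$, so $\tau\ge(1-13\delta_n)\ln n$. Since $20\ln2>13.8$ and $1/q=o(\delta_n)$,
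\[
q^92^t=2^R\ge(1+13.8\delta_n)(1-13\delta_n)\frac{n}{e\tau}\ge\Big(1+\frac4q\Big)\frac{n}{e\tau}.
\]

\begin{definition}
A \textbf{tag} is a string of $2a$ bits whose first $a$ bits are not all zero. A \textbf{codebook} consists of a tag $h(x,\ell)$ for all $x,\ell\in N$, and a \textbf{filter} $F_{\ell,s,w}\subseteq N$ for all $\ell\in N$, $1\le s\le q$ and $1\le w\le2^t$.

A \textbf{selection} is a set $K$ of triples $(\ell,s,w)$ with distinct first entries. Its weight is $\sum_{(\ell,s,w)\in K}p_s$. It is \textbf{light} if $|K|\le q^{10}$ and its weight is at most $q^9/(1+4/q)+1$. It \textbf{overloads} agent $x$ if, for some tag $y$,
\[
Z_{x,y}:=\big|\{(\ell,s,w)\in K: h(x,\ell)=y,\ x\in F_{\ell,s,w}\}\big|>q^7 .
\]
\end{definition}

\begin{lemma}
\label{lem:codebook}
For large $n$, there is a codebook with the following properties.
\begin{itemize}
\item[(a)] Every filter $F_{\ell,q,w}$ equals $N$. For every $\ell$, every $s<q$ and every $T\subseteq N$ with $|T|\le s$, there is a $w$ with $T\subseteq F_{\ell,s,w}$.
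\item[(b)] Every light selection overloads fewer than $q^7/2$ agents.
\end{itemize}
\end{lemma}

\begin{proof}
Draw each $h(x,\ell)$ uniformly from the $q(q-1)$ tags, and put each agent into $F_{\ell,s,w}$ with probability $p_s$, all independently. We show that each property fails with probability $o(1)$.

For (a), the first statement holds because $p_q=1$. Fix $\ell$, $s<q$ and $T$. Each of the $2^t$ filters contains $T$ with probability at least $p_s^s=e^{-\tau}$, so none does with probability at most $\exp(-2^te^{-\tau})=e^{-q^2}$. There are at most $n^{q+2}\le e^{(q+2)q/e}$ choices of $(\ell,s,T)$, and a union bound applies.

For (b), fix a light selection $K$. Whether a selection is light does not depend on the random choices. Each $Z_{x,y}$ is a sum of independent indicators, and
\[
\mathbb E Z_{x,y}\le\frac{q^9/(1+4/q)+1}{q(q-1)}\le\frac{q^7}{1+2/q}+1\le\frac{q^7}{1+1/q}=:\mu .
\]
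As $\mu\ge q^7/2$, the Chernoff bound gives $\Pr[Z_{x,y}>q^7]\le e^{-\mu/(3q^2)}\le e^{-q^5/6}$. So $K$ overloads $x$ with probability at most $q^2e^{-q^5/6}$. This event depends only on the tags $h(x,\cdot)$ and on which filters contain $x$, so the events for different agents are independent. Hence $K$ overloads at least $q^7/2$ agents with probability at most
\[
\big(nq^2e^{-q^5/6}\big)^{q^7/2}\le e^{-q^{12}/24}.
\]
There are at most $n^2$ triples, and thus at most $(n^2+1)^{q^{10}}\le e^{q^{11}}$ light selections. Since $q\to\infty$, we have $e^{q^{11}-q^{12}/24}=o(1)$.
\end{proof}

Fix such a codebook. For a leader $\ell$, let $(s_\ell,w_\ell)$ be the lexicographically first pair such that $F_{\ell,s_\ell,w_\ell}$ contains all teammates of $\ell$. By property (a), this pair exists and
\begin{equation}
\label{eq:level}
s_\ell\le\min\{|[\ell]|,q\}.
\end{equation}
Algorithm~\ref{alg:normal} gives the full procedure.

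\begin{algorithm}[ht]
\KwIn{The number of agents $n$, the oracle, and a codebook from Lemma~\ref{lem:codebook}.}
\KwOut{The coalition structure.}
($a$ rounds) Each non-leader $x$ announces the first $a$ bits of $y_x=h(x,\ell(x))$. Mark as leaders the agents who announce only zeros\;
($a$ rounds) Each non-leader $x$ announces the rest of $y_x$, and each leader $\ell$ announces $s_\ell$\;
Sort the leaders by nonincreasing $p_{s_\ell}$, and deal them cyclically into $2^t$ classes\;
($t$ rounds) Each non-leader $x$ announces the class $K_x$ of $\ell(x)$, and each leader $\ell$ announces $w_\ell$\;
For each non-leader $x$, let $C_x=\{\ell\in K_x:h(x,\ell)=y_x,\ x\in F_{\ell,s_\ell,w_\ell}\}$. Call $x$ \emph{crowded} if $|C_x|>q^7$\;
($7a$ rounds) Each non-leader $x$ that is not crowded announces the position of $\ell(x)$ in $C_x$. In the first of these rounds, each leader announces whether it has a crowded teammate. In the other $7a-1$, each crowded $x$ announces the position of $\ell(x)$ among the leaders in $K_x$ who said yes\;
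\Return{\textup{the partition of $N$ according to leaders}}\;
\caption{Filtered Search}
\label{alg:normal}
\end{algorithm}

\begin{theorem}
\label{thm:normal}
For all sufficiently large $n$, Algorithm~\ref{alg:normal} solves Multiple-bit CSL in $\lceil\kappa_n+20\delta_n\rceil$ rounds, using normal-form games with at most $n+1$ actions per agent.
\end{theorem}

\begin{proof}
Correctness follows from three claims: (i) Lines 1 to 4 can be carried out with test gadgets; (ii) for each class, the triples $(\ell,s_\ell,w_\ell)$ of its leaders form a light selection; (iii) Line 6 can be carried out and reveals the leader of every non-leader.

For (i), in Line 1 we give every agent the terms in (A). Leaders then announce only zeros, and non-leaders do not, by the definition of a tag. All later announcements of non-leaders are also of kind (A). In Lines 2 and 4, each leader makes one announcement of kind (C) on its list of $2^{a+t}$ filters. The first $a$ bits give $s_\ell$ and the other $t$ bits give $w_\ell$.

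For (ii), we first bound the total weight $W=\sum_\ell p_{s_\ell}$ of the leaders. Let $\ell$ lead a coalition of size $s$. If $s<q$, then~\eqref{eq:level} and the inequality $ze^{-z}\le1/e$ give $p_{s_\ell}\le e^{-\tau/s}\le s/(e\tau)$. If $s\ge q$, then $p_{s_\ell}\le1\le s/(e\tau)$ by~\eqref{eq:params}. Summing over the coalitions gives $W\le n/(e\tau)$.

The first leader of a class has weight at most $1$. Each later one has weight at most the average over the $2^t$ leaders just before it in the sorted order, and these groups of $2^t$ leaders are disjoint. So the class has weight at most $1+W/2^t\le1+q^9/(1+4/q)$ by~\eqref{eq:params}. It has at most $\lceil n/2^t\rceil\le q^{10}$ leaders, because $n/2^t\le e\tau q^9\le q^{10}$.

For (iii), note that $\ell(x)\in C_x$ for every non-leader $x$. If $x$ is not crowded, then $|C_x|\le2^{7a}$, so $7a$ bits identify $\ell(x)$. Now fix a class. Every crowded agent whose leader is in this class is overloaded by the selection of the class. By (ii) and Lemma~\ref{lem:codebook}(b), there are fewer than $2^{7a-1}$ such agents. Hence fewer than $2^{7a-1}$ leaders of the class have a crowded teammate. An announcement of kind (B) finds these leaders, and $7a-1$ bits identify one of them.

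For the complexity, the number of rounds is $a+a+t+7a=R$. Announcements (A) and (B) use fewer than $n$ terms, and (C) uses at most $q2^t\le n$.
\end{proof}

\begin{corollary}
\label{cor:exact}
For all large $n$, the optimal number of rounds with normal-form games is $\lceil\kappa_n\rceil$ or $\lceil\kappa_n\rceil+1$. For all $n$ outside a set of natural density zero, it equals $\lceil\kappa_n\rceil=\lceil\frac1n\log_2B_n\rceil$.
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:counting} and~\ref{thm:normal}, both the optimum and $\lceil\frac1n\log_2B_n\rceil$ lie between $\lceil\kappa_n\rceil$ and $\lceil\kappa_n+20\delta_n\rceil$. These two integers differ by at most one, and they differ only if $\kappa_n$ is within $20\delta_n$ of an integer. For large $x$, the function $\kappa$ increases by less than $1$ on $(x/2,x]$ and has derivative at least $1/x$ there. So this interval contains $O(x\delta_x)=o(x)$ exceptional integers. Summing over dyadic intervals completes the proof.
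\end{proof}

The codebook has polynomial size, and a random one works for all partitions at once with probability $1-o(1)$. Given the codebook, the algorithm runs in polynomial time if games are described by their terms. The theorem is asymptotic: we have not optimized the constants, and they require very large $n$.

\section{Multiple-bit CSL with Auctions}
\label{sec:auctions}

We now restrict the platform to the auction format of~\cite{XFF}.

\begin{definition}
In a \textbf{second-price auction with personalized reserves}, the platform chooses a value $v_i\ge0$, a reserve $r_i\ge0$ and a specified bid $\sigma_i\ge0$ for each agent. Agents may bid any nonnegative real number. The winner $i$ is drawn uniformly from the highest bidders. If its bid exceeds $r_i$, it receives the item and pays the larger of $r_i$ and the second-highest bid. Otherwise there is no sale. The item can be passed on within a coalition $S$, so it is worth $V(S)=\max_{i\in S}v_i$ to $S$.
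\end{definition}

In the auctions used in~\cite{XFF}, a coalition deviates in order to win. One member is enough for that, so each round exposes at most one member per coalition. We make coalitions deviate in order to lose, which requires all members to act.

\begin{definition}
For $X\subseteq N$, the \textbf{tied auction} $\mathcal T(X)$ has $\sigma_i=1$ and $r_i=0$ for all $i$. The values are $v_i=1$ for $i\in X$ and $v_i=0$ otherwise.
\end{definition}

\begin{lemma}
\label{lem:tied}
Suppose that $\cS^*$ has at least two coalitions. In $\mathcal T(X)$, we have $O_i=\True$ if and only if $[i]\cap X=\varnothing$.
\end{lemma}

\begin{proof}
Each coalition $S$ faces an outside bid of $1$, so it pays at least $1$ whenever it wins. If $S$ meets $X$, its utility is therefore at most $0$. The specified bids achieve $0$, so no member deviates. If $S$ misses $X$, its utility is negative when it wins with positive probability, and $0$ otherwise. It wins with positive probability exactly when some member bids at least $1$. Thus in every best response, all members bid less than $1$.
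\end{proof}

Algorithm~\ref{alg:auction} runs the bitwise search of~\cite{XFF} with this gadget, so that each bit takes a single round.

\begin{algorithm}[ht]
\KwIn{The number of agents $n$ and the oracle.}
\KwOut{The coalition structure.}
Query the auction with all values $1$, all reserves $0$ and all bids $0$. Let $x_0,\dots,x_{m-1}$ be the agents who deviate\;
\For{$b=1,\dots,\lceil\log_2 m\rceil$}{
Query $\mathcal T(\{x_k:\text{the $b$-th lowest bit of $k$ is }0\})$\;}
\Return{\textup{the partition of $N$ according to the strings observed in Line 3}}\;
\caption{Bitwise Search with Tied Auctions}
\label{alg:auction}
\end{algorithm}

\begin{theorem}
\label{thm:auction}
Algorithm~\ref{alg:auction} solves Multiple-bit CSL with auctions in $\lceil\log_2 m\rceil+1$ rounds, where $m\le n$ is the number of coalitions.
\end{theorem}

\begin{proof}
In Line 1, the specified bids give utility $0$. A coalition gets its maximum utility $1$ exactly when one member bids a positive amount and the others bid $0$. So Line 1 finds one agent of each coalition, as in \cite[Lemma 4.2]{XFF}. If $m=1$, the loop is empty and the output is $\{N\}$. Otherwise, by Lemma~\ref{lem:tied}, every member of $[x_k]$ announces the binary digits of $k$ in Line 3.
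\end{proof}

For the lower bound, we first describe some answers that the adversary may always give. Fix an auction, and let
\[
H=\max_i\sigma_i,\qquad T=\{i:\sigma_i=H>r_i\},\qquad \pi_i=\max\{H,r_i\},\qquad \pi(S)=\min_{i\in S}\pi_i.
\]

\begin{lemma}
\label{lem:answers}
Let $S$ be a coalition, and suppose that some agent outside $S$ has specified bid $H$. Then the following answers are valid for $S$.
\begin{itemize}
\item[(a)] If $V(S)>\pi(S)>0$, or if $V(S)<H$ and $S\cap T\ne\varnothing$: all members deviate.
\item[(b)] If $V(S)>\pi(S)=0$: any one member $i$ with $\pi_i=0$ deviates alone.
\item[(c)] In all other cases: no member deviates.
\end{itemize}
\end{lemma}

\begin{proof}
Write $V=V(S)$ and $\pi=\pi(S)$. The coalition pays at least $\pi$ whenever it buys, so its utility is at most $\max\{0,V-\pi\}$. The specified bids give it $\theta(V-H)$, where $\theta=|S\cap T|/|\{i:\sigma_i=H\}|<1$. If $\theta>0$, then $\pi=H$.

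Suppose that $V>\pi$. The specified bids then give less than $V-\pi$. The coalition gets $V-\pi$ if a member $i$ with $\pi_i=\pi$ bids more than $\pi$ and all other members bid in $[0,\pi]$. If $\pi>0$, all these bids can be chosen different from the specified ones. If $\pi=0$, the other members keep their bids of $0$.

Suppose that $V\le\pi$. If $\theta>0$ and $V<H$, the specified utility is negative and $H>0$. It is then optimal for every member to switch to a new bid in $[0,H)$. Otherwise $\theta=0$ or $V=H$, and the specified bids give the optimal utility $0$.
\end{proof}

The adversary will maintain a family of partly built coalitions and a pool of unassigned agents. In each round it assigns the pool agents with the highest values and the lowest prices. The rest of the pool then cannot affect the decision of any coalition.

\begin{theorem}
\label{thm:auctionlower}
Let $m$ be a power of two with $4\le m\le n/4$. Any algorithm that solves Multiple-bit CSL with auctions needs at least $\log_2 m$ rounds in the worst case over structures with $m$ coalitions, even if it is told $m$. In particular, for $n\ge16$ it needs at least $\lfloor\log_2 n\rfloor-2$ rounds.
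\end{theorem}

\begin{proof}
The adversary divides $N$ into \emph{closed} coalitions, $u$ \emph{open} sets, and a pool $P$. A \emph{completion} is obtained by adding each pool agent to some open set. The invariant is that all answers so far are valid for every completion. At the start, $P=N$ and there are $u=m$ empty open sets. Given a query, and as long as $u\ge4$, the adversary does the following.
\begin{enumerate}
\item Pick an agent $j$ with $\sigma_j=H$. If $j\in P$, move it to an open set. Close the open set containing $j$, or any open set if $j$ is already in a closed coalition.
\item Move the $u-1$ pool agents of highest value to the $u-1$ open sets, one to each.
\item Order the pool by nondecreasing $\pi_i$, with the members of $T$ first. This is possible because they have $\pi_i=H$. Move the first $u-1$ agents to the open sets, one to each.
\end{enumerate}
Now let $C$ be open and let $C\subseteq S\subseteq C\cup P$. Then $j\notin S$, $V(S)=V(C)$ and $\pi(S)=\pi(C)$, and $S$ meets $T$ if and only if $C$ does. So the case of Lemma~\ref{lem:answers} that applies to $S$ depends only on $C$. Moreover, in case (b) the deviating agent can be taken in $C$.

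Among the $u-1$ open sets, either $u/2$ are in case (a), or $u/2$ are in cases (b) and (c). The adversary keeps these $u/2$ sets open and closes the others. In the first situation, it answers $\True$ for the open sets and the whole pool. In the second, it answers $\False$ for all these agents, except for one member with $\pi_i=0$ in each open set in case (b). For each closed coalition it gives any valid answer. This answer is valid for every new completion, and every new completion is also an old one. So the invariant is preserved.

A round with $u$ open sets takes fewer than $2u$ agents from the pool. The rounds with $u=m,m/2,\dots,4$ therefore take fewer than $4m\le n$ in total, and the pool never becomes empty. After these $\log_2 m-1$ rounds, two open sets remain. Hence two different structures with $m$ coalitions are consistent with all answers.
\end{proof}

By Theorems~\ref{thm:normal} and~\ref{thm:auctionlower}, auctions need $\log_2\log_2 n-O(1)$ more rounds than normal-form games.

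\section{Conclusion and Future Work}

We have determined the number of rounds needed for Multiple-bit CSL exactly, for almost all $n$, with normal-form and congestion games. With auctions we have determined it up to an additive constant, and with graphical games satisfying $2d\log_2 d\le n$ up to $O(\log\log d)$. We leave open (i) which of the two values in Corollary~\ref{cor:exact} is correct for the exceptional $n$, (ii) whether there is an explicit codebook that is useful for moderate $n$, (iii) how many auctions are needed if the specified bids must be truthful, and (iv) the precise complexity for graphical games of larger degree.

\appendix

\section{Multiple-bit CSL with Congestion Games}
\label{sec:congestion}

In a congestion game~\cite{Ros}, each strategy is a set of resources. An agent pays $c_r(x)$ for every resource $r$ that it uses, where $x$ is the number of users of $r$. As in the directed Braess's paradox of~\cite{XFF}, we let one agent affect another by entering or leaving a resource that they share.

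\begin{lemma}
\label{lem:congestion}
After adding a constant to each agent's utility, every test gadget is a congestion game in which each cost function is either $c(x)=x$ or a nonnegative constant.
\end{lemma}

\begin{proof}
For each ordered pair $(j,i)$ of distinct agents, create two resources with cost $c(x)=x$. Agent $i$ uses both in all of its strategies. Under its default action, $j$ uses one of them. Under a term $(I,E)$, it uses neither if $i\in I$, both if $i\in E$, and one otherwise. Each action of $j$ also uses a private resource of constant cost. This cost is $2n$ for the default and $2n+3|I|-2|E|-\frac12\ge0$ for the term $(I,E)$.

Each resource of the pair $(j,i)$ that $j$ uses costs $j$ two units and raises the cost of $i$ by one. So when $j$ switches from its default to $(I,E)$, each agent in $I$ gains $1$, each agent in $E$ gains $-1$, and $j$ gains
\[
2|I|-2|E|-\big(3|I|-2|E|-\tfrac12\big)=\tfrac12-|I|.
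\]
No one else is affected, and these changes do not depend on the other actions. They are the payments of Definition~\ref{def:test}.
\end{proof}

\begin{theorem}
Theorem~\ref{thm:normal} and Corollary~\ref{cor:exact} also hold for congestion games with nonnegative, nondecreasing affine costs.
\end{theorem}

\begin{proof}
Algorithm~\ref{alg:normal} queries only test gadgets, and adding constants to utilities changes no best response. The claim follows from Lemma~\ref{lem:congestion} and Theorem~\ref{thm:counting}.
\end{proof}

\section{Multiple-bit CSL with Graphical Games}
\label{sec:graphical}

A degree-$d$ graphical game~\cite{KLS} is a finite game together with a graph on $N$ of maximum degree at most $d$. The utility of an agent depends only on its own action and those of its neighbors. We begin with the lower bound, which combines the two lower-bound arguments of~\cite{XFF}.

\begin{theorem}
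For $2\le d\le n-1$, solving Multiple-bit CSL with degree-$d$ graphical games takes at least $n/d+\frac12\log_2 d-\frac12\log_2\log_2 d-5$ rounds in the worst case.
\end{theorem}

\begin{proof}
If a coalition consists of two nonadjacent agents, its utility is a function of the first action plus a function of the second. The oracle may then answer as if both agents were alone \cite[Lemma B.1]{XFF}. We let it do so, and fix its other choices arbitrarily.

Consider an algorithm with $R$ rounds, and run it on the structure of $n$ singletons. Every pair of agents must be adjacent in some query, since otherwise merging that pair would change no answer. Let $k=\lfloor(n-1)/d\rfloor-1\ge n/d-2$ and $R'=R-k$. Let $U$ be the graph of pairs that are adjacent in none of the first $k$ queries. All degrees in $U$ lie between $d$ and $R'd$, and in particular $R'\ge1$. Every matching of $U$, viewed as a coalition structure, gives the same first $k$ answers as the singletons.

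We count the matchings of $U$ with $z=\lceil n/(8R')\rceil$ edges. The graph has at least $nd/2$ edges, and any $z-1$ of them touch at most $2(z-1)R'd<nd/4$ edges. So there are at least $(nd/4)^z/z!\ge(nd/(4z))^z$ such matchings.

On the other hand, fix the set of $2z$ matched agents. All other agents are singletons, so their answers are determined by the query. The whole run is thus determined by the $2zR'$ bits of the matched agents in the last $R'$ rounds. Different matchings must give different runs, so
\[
\Big(\frac{nd}{4z}\Big)^z\le\binom n{2z}4^{zR'}\le\Big(\frac{en}{2z}\Big)^{2z}4^{zR'}.
\]
Hence $4^{R'}\ge dz/(e^2n)\ge d/(60R')$. Either $R'\ge\log_2 d$, or this gives $4^{R'}\ge d/(60\log_2 d)$. In both cases $R'\ge\frac12\log_2 d-\frac12\log_2\log_2 d-3$.
\end{proof}

We turn to upper bounds. A test gadget is a graphical game on any graph in which the terms of each agent mention only its neighbors. By taking one term for each subset of the neighbors on which a given function is $1$, we can make each agent announce any function of its set of neighboring teammates. Following~\cite{XFF}, we call the largest teammate of $j$ that is smaller than $j$ its \emph{predecessor}. The predecessors determine $\cS^*$, and distinct agents have distinct predecessors.

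\begin{theorem}
\label{thm:graphicalall}
For every $d\ge1$, Multiple-bit CSL can be solved with degree-$d$ graphical games in $\lceil n/d\rceil+\lceil\log_2 d\rceil+1$ rounds.
\end{theorem}

\begin{proof}
The algorithm consists of a scan and a search. Split $N$ into $b=\lceil n/d\rceil$ blocks of at most $d$ consecutive agents. In round $k$ of the scan, for $0\le k<b$, join all agents of block $\alpha$ to all other agents of block $\beta$ whenever $\alpha+\beta\equiv k\pmod b$, allowing $\alpha=\beta$. This graph has degree at most $d$. Each agent announces whether it has a smaller teammate among its neighbors. After the scan, we know which agents have a predecessor, and in which block it lies.

Only these agents take part in the search. Halve the blocks repeatedly, giving the upper part of an interval $J$ exactly $\lfloor|J|/2\rfloor$ agents. After $i$ halvings, the intervals have size at most $u_i=\lceil d/2^i\rceil$. Before step $i$, for $0\le i<\lceil\log_2 d\rceil$, we know which of these intervals contains the predecessor of each searching agent $j$. Join $j$ to the agents smaller than $j$ in the upper part of that interval. It has a teammate among them if and only if its predecessor is in the upper part.

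In step $i$, each agent creates at most $\lfloor u_i/2\rfloor$ edges. It receives at most $u_i$ edges, because they come from agents whose predecessors lie in its own interval. For $i\ge1$, the degree is thus at most $\lfloor d/2\rfloor+\lceil d/2\rceil=d$. We spread step $0$ over two rounds, in each of which at most $\lceil d/2\rceil$ agents search in any one block. The degree is then again at most $d$. In total we use at most $b+\lceil\log_2 d\rceil+1$ rounds.
\end{proof}

To halve the logarithmic term, we run the search during part of the scan. What remains at the end is a matching problem, in which the two ends of each edge can share the work. The last step of the next lemma uses an orientation of small out-degree, a device familiar from adjacency labeling~\cite{KNR}.

\begin{lemma}
\label{lem:matching}
Let $d\ge2$, and let $A$ and $B$ be known disjoint sets of at most $d$ agents each. Suppose that the pairs of teammates between $A$ and $B$ form a perfect matching. Then this matching can be learned in $\frac12\log_2 d+\log_2\log_2 d+O(1)$ rounds on the complete bipartite graph between $A$ and $B$.
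\end{lemma}

\begin{proof}
Let $g=2^{\lceil\frac12\log_2 d\rceil}$ and $D=4\log_2 g+6$. We need a $g^2\times g$ matrix $f$ with entries in $\{1,\dots,g\}$ and the following property. For any $k$ rows and $k$ columns, where $1\le k\le g$, and any assignment of values to these columns, fewer than $Dk$ of the $k^2$ entries equal the value of their column. For a uniformly random matrix, this count is binomial with mean $k^2/g\le k$. It reaches $Dk$ with probability at most $(e/D)^{Dk}\le2^{-Dk}$. There are at most $g^{4k}$ choices of rows, columns and values, and $\sum_{k\ge1}g^{4k}2^{-Dk}<1$. So $f$ exists.

Assign distinct rows to the agents of $A$. Divide $B$ into at most $g$ groups of size at most $g$, and assign distinct columns within each group. In $\log_2 g$ rounds, each $x\in A$ announces the group of its partner, and each $y\in B$ announces the entry $f(x,y)$ for its partner $x$.

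Call a pair in $A\times B$ a candidate if it agrees with both announcements. All true pairs are candidates. Each connected component of the candidate graph lies within one group and the at most $g$ agents who named that group. Consider a subgraph of a component whose larger side has $k$ vertices. By the property of $f$, it has fewer than $Dk$ edges, and so it has a vertex of degree less than $D$. Remove such vertices one at a time, and orient each edge away from the endpoint removed first. All out-degrees are less than $D$. In $\lceil\log_2 D\rceil$ more rounds, each agent announces which out-neighbor is its partner, if any. This reveals every true pair.
\end{proof}

\begin{theorem}
If $d\ge2$ and $2d\log_2 d\le n$, then Multiple-bit CSL can be solved with degree-$d$ graphical games in $n/d+\frac12\log_2 d+\log_2\log_2 d+O(1)$ rounds.
\end{theorem}

\begin{proof}
Let $b=\lceil n/(2d)\rceil\ge\log_2 d$. Add imaginary singleton agents, whose answers we simulate, to bring the number of agents to $2bd$. Divide them into two halves, each made of $b$ blocks of size $d$. In this proof, predecessors are taken within each half, and an agent without one is a \emph{head}. A coalition has at most one head in each half, so the pairs of heads who are teammates form a matching. The predecessors and this matching determine $\cS^*$. We learn them in three stages.

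In the first stage, run the scan and step $0$ of the search from Theorem~\ref{thm:graphicalall} in both halves at once. This takes $b+2$ rounds and identifies the heads.

The second stage takes $b+2$ rounds. Its $i$-th round carries out step $i$ of the search, as long as steps remain. The search finishes because $b\ge\log_2 d$. Heads do not search, so their bits are free, and step $i$ gives each of them at most $u_i$ edges. We use their spare edges as follows. Identify each half with $\mathbb Z_{bd}$, and go through the offsets $0,\dots,bd-1$ in order. Round $i$ takes the next $d-u_i$ offsets, or the next $d$ once the search is over. For each offset $o$ taken, join $x$ in the first half to $x+o$ in the second half if both are heads. Each head announces whether it has a teammate among these neighbors. All degrees are at most $d$. The search steps of this stage have $\sum_iu_i\le2d$, so $b+2$ rounds cover all offsets. Each matched head now has a known \emph{window} of at most $d$ cyclically consecutive agents that contains its partner.

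In the third stage, join two matched heads if each lies in the window of the other. This graph has degree at most $d$ and contains the matching. A window meets at most two blocks, so in one round each matched head announces the block of its partner. For each pair of blocks, we then know the two sets of heads that are matched between them. These sets have size at most $d$, and the sets for different pairs are disjoint. We apply Lemma~\ref{lem:matching} to all pairs at once.

The total is $2b+5\le n/d+7$ rounds, plus the rounds of Lemma~\ref{lem:matching}.
\end{proof}

\end{document}
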